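# A RANK BARRIER FOR SCHUR COMPLEMENT PRECONDITIONING IN THE OPTIMAL CONTROL OF THE STOKES EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rees and Wathen precondition the Stokes control problem with velocity and pressure tracking by applying inexact Uzawa steps and multigrid V-cycles inside an approximate Schur complement. Their estimate asks for more inner work as the mesh size $h$ decreases. We show that this reflects an obstruction caused by the pressure term and the no-slip wall. We work in $d=2$ or $3$ dimensions with fixed positive weights in the cost functional. For $\mathbf Q_2$–$\mathbf Q_1$ elements on a uniformly meshed square or cube, every symmetric positive definite approximate inverse of the Schur complement whose well-separated blocks have rank at most $r$ leaves a condition number of at least $h^{-2}\exp(-Cr^{1/(d-1)})$. For this discretization the order $h^{-2}$ is attained with bounded rank, and rank of order $\log^{d-1}(1/h)$ is necessary and sufficient for a bounded condition number. The lower bound holds, with a smaller power of $1/h$, for all stable conforming Lagrange elements on quasi-uniform meshes. Consequently no fixed combination of V-cycles with local smoothers and transfers gives mesh-independent worst-case convergence for either of the two block preconditioners of Rees and Wathen.

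## 1. Introduction

Consider a slow viscous flow in a container $\Omega$, which is to be steered by a body force $u$ towards a velocity $\hat v$ and a pressure $\hat p$. Rees and Wathen [14] study the formulation

$$\min_{v,p,u}\ \tfrac12\|v-\hat v\|^2+\tfrac\delta2\|p-\hat p\|^2+\tfrac\beta2\|u\|^2\quad\text{s.t.}\quad-\Delta v+\nabla p=u,\quad\nabla\cdot v=0\ \text{ in }\Omega,$$

with $v$ prescribed on $\partial\Omega$. Here $\|\cdot\|$ is the $L^2(\Omega)$ norm. We fix $\beta,\delta>0$ and take $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, to be a bounded Lipschitz polygon or polyhedron.

Let $V_h\subset H_0^1(\Omega)^d$ and $M_h\subset L^2(\Omega)$ be uniformly inf-sup stable Lagrange finite element spaces with nodal bases, on shape-regular, quasi-uniform meshes of size $h\le1/2$. Let $s\ge1$ be the approximation order of the velocity space, so that with the nodal interpolant $I_h$ and the Sobolev seminorms $|\cdot|_j$,

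$$\|\nabla(w-I_hw)\|\le Ch^j|w|_{j+1}\quad(1\le j\le s),\qquad\inf_{\mu_h\in M_h}\|\mu-\mu_h\|\le Ch|\mu|_1.\tag{1.1}$$

By the *model problem* we mean $\mathbf Q_2$–$\mathbf Q_1$ elements on the uniform mesh of $(0,1)^d$, with $1/h$ a power of two. For $d=2$ this is the discretization tested in [14].

Write $K$, $B$, $Q_v$ and $Q_p$ for the vector Laplacian, the negative divergence and the two mass matrices, and put

$$\mathcal K=\begin{bmatrix}K&B^T\\B&0\end{bmatrix},\qquad\mathcal Q=\operatorname{blkdiag}(Q_v,\delta Q_p).$$

With the control taken from $V_h$, the optimality system has the matrix

$$\mathcal A=\begin{bmatrix}A&\mathcal C^T\\\mathcal C&0\end{bmatrix},\qquad A=\operatorname{blkdiag}(\mathcal Q,\beta Q_v),\qquad\mathcal C=\begin{bmatrix}K&B^T&-Q_v\\B&0&0\end{bmatrix},$$

and its Schur complement is

$$S=\mathcal CA^{-1}\mathcal C^T=\mathcal K\mathcal Q^{-1}\mathcal K+\beta^{-1}\operatorname{blkdiag}(Q_v,0).$$

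The approximation of $S$ in [14] replaces each solve with $\mathcal K$ by $m$ inexact Uzawa steps containing V-cycles. The error bound in [14, Section 2.4] has the form $C\rho^mh^{-1}$ with $\rho<1$, so it is uniform only if $m$ grows like $\log(1/h)$. We ask whether a sharper analysis, a different splitting, or an entirely different arrangement of a fixed number of V-cycles could remove this growth. For V-cycles with local smoothers and transfers, none can.

In Section 2.1 we define the separation rank of a matrix and bound it for multilevel methods. Sections 2.2–2.4 bound the condition number from below in terms of this rank (Theorems 2.3 and 2.4). Section 2.5 gives upper bounds for the model problem, which match at bounded rank and at bounded condition number. Section 3 deduces lower bounds on iteration counts.

## 2. Limits on approximating the Schur complement

The two preconditioners of [14] are

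$$\mathcal P=\begin{bmatrix}A_0&0\\0&S_0\end{bmatrix}\qquad\text{and}\qquad\mathcal P=\begin{bmatrix}A_0&0\\\mathcal C&-S_0\end{bmatrix}.\tag{2.1}$$

They are used with MINRES and with the Bramble–Pasciak conjugate gradient method (BPCG) [6], respectively. The block $A$ consists of mass matrices and is easy to approximate, so our subject is $P=S_0^{-1}$.

Braess and Peisker [5] showed that spectral equivalence need not survive squaring, and gave the sufficient condition on which [14] relies. Wathen [18] and Lazzarino, Nakatsukasa and Zerbinati [12] have returned to this difficulty, and Heidel and Wathen [11] carried the method of [14] over to boundary control. The negative examples in this literature concern the square of a given preconditioner. Here $P$ need not be a product, and need not come from a Stokes solver. For velocity tracking alone, robust methods based on other norms are due to Zulehner [20] and Takacs [17]. Our results do not restrict those methods.

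For hierarchical matrices, polylogarithmic upper bounds on the ranks needed to approximate elliptic inverses are due to Bebendorf and Hackbusch [2] and to Faustmann, Melenk and Praetorius [8]. Bebendorf, Bollhöfer and Bratsch [1] study spectral equivalence. Preconditioning generally needs much less rank than accurate approximation. Indeed, by Lemma 2.1 below, the optimal multilevel preconditioners for the Laplacian [4] and the biharmonic operator [19] have bounded separation rank. We know of no earlier lower bound on the rank needed to precondition $S$.

Two older ideas lie behind the proof. The first is that a solenoidal force near a no-slip wall creates a harmonic pressure; see Blake and Chwang [3] and the Stokes pressure of Liu, Liu and Pego [13]. The second is that robust multigrid methods rely on local decompositions of a near-kernel, as in Schöberl [15].

Throughout, $c$ and $C$ are positive constants that may depend on $\Omega$, $\beta$, $\delta$ and the finite element family, but never on $h$ or $P$. The sign $\asymp$ denotes equivalence up to such constants, $|\cdot|$ is the Euclidean norm, and $\dagger$ denotes the pseudoinverse.

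We use the following standard facts about stable elements [7, 9]. The mass matrices are $\asymp h^dI$. The nonzero eigenvalues of $Q_p^{-1}BK^{-1}B^T$ lie in $[c,C]$. The Galerkin solution of the Stokes equations is quasi-optimal in $H^1\times L^2$. Finally, if $(v_h,p_h)$ solves the discrete Stokes system with right-hand side $\mathbf f\in\operatorname{range}\mathcal K$, and $p_h$ has mean zero, then

$$\mathbf f^T\operatorname{blkdiag}(K,Q_p)^{-1}\mathbf f\asymp\|\nabla v_h\|^2+\|p_h\|^2.\tag{2.2}$$

By (2.2) and the Poincaré inequality, $S\asymp\mathcal K\mathcal Q^{-1}\mathcal K$. Hence $S$ and $\mathcal K$ have the same range, and on it

$$\mathbf f^TS^\dagger\mathbf f\asymp\min_{\mathcal K\mathbf y=\mathbf f}\mathbf y^T\mathcal Q\mathbf y=\|v_h\|^2+\delta\|p_h\|^2=:\|\mathbf f\|_*^2.\tag{2.3}$$

For symmetric positive semidefinite $P$, let $\kappa(P)$ be the ratio of the largest to the smallest value of $\mathbf f^TP\mathbf f/\mathbf f^TS^\dagger\mathbf f$ on this range. We set $\kappa(P)=\infty$ if the smallest value is zero. For definite $P$, this is the ratio of the extreme nonzero eigenvalues of $PS$.

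### 2.1. Separation rank

Each unknown $i$ belongs to a node $x_i$. Given $x\in\mathbb R^d$ and $D>0$, consider the unknowns in a ball and in a surrounding shell:

$$X=\{i:|x_i-x|\le D\},\qquad Y=\{i:2D\le|x_i-x|\le5D\}.\tag{2.4}$$

The *separation rank* $\operatorname{sr}(P)$ is the largest rank of the submatrix $P_{YX}$, over all $x$ and $D$.

To estimate it for multigrid, fix $C_0\ge1$, on which constants may also depend. Suppose that level $l=0,1,\dots$ has unknowns placed so that any cube of side $2^lh$ contains at most $C_0$ of them. Level 0 carries the finite element unknowns. A *local multilevel scheme of length $\nu$* evaluates $P\mathbf f$ through a sequence of vectors $\mathbf y^0=\mathbf f,\mathbf y^1,\dots,P\mathbf f$, subject to two rules.

* Each $\mathbf y^t$ lives on one level $l$, whose scale we write as $h_t=2^lh$. No level carries more than $\nu$ of the vectors.
* For $t\ge1$, each entry of $\mathbf y^t$ is a fixed linear combination of entries of earlier vectors, taken from the same or an adjacent level and from within distance $C_0h_t$.

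The coefficients are arbitrary. On uniformly refined meshes with a fixed coarsest mesh, a V-cycle with $\sigma$ Jacobi, Chebyshev or multicolour Gauss–Seidel steps has length $O(\sigma)$. Lengths add, up to a constant, under sums and products.

Take such a scheme, and take $\mathbf f$ supported in $X$. If $D<h$, then $X$ has bounded size, so assume $D\ge h$. Put $D_0=D/(4C_0\nu)$ and

$$\rho_t=D+C_0\sum_{t'\le t,\ h_{t'}\le D_0}h_{t'}\ \le\ D+2C_0\nu D_0=\tfrac32D.$$

Call an entry of $\mathbf y^t$ *inner* if $h_t\le D$ and it lies within $\rho_t$ of $x$, and *outer* otherwise. The nonzero entries of $\mathbf f$ are inner, and the entries of $P\mathbf f$ in $Y$ are outer. Call an outer entry a *gate* if it directly uses an inner entry. If all gates vanish, then by induction all outer entries vanish. The rank of $P_{YX}$ is therefore at most the number of gates.

A gate in $\mathbf y^t$ has $h_t\le2D$ and lies within $\rho_{t-1}+C_0h_t$ of $x$. If $h_t\le D_0$, this radius is $\rho_t$ and the entry would be inner, so there are no such gates. If $D_0<h_t\le D$, the gates lie between the radii $\rho_t$ and $\rho_t+C_0h_t$, and there are at most $C(D/h_t)^{d-1}$ of them. If $D<h_t\le2D$, there are at most $C$. Summing over the levels gives at most $C\nu(D/D_0)^{d-1}$ gates, which yields the following bound.

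**LEMMA 2.1.** *If $P$ is given by a local multilevel scheme of length $\nu$, then $\operatorname{sr}(P)\le C\nu^d$.*

### 2.2. The pressure generated by a wall

We shall construct many loads in $X$ such that every nontrivial combination of them produces a substantial pressure. Sections 2.3 and 2.4 show that loads in $Y$ can cancel this pressure.

Choose coordinates $x=(x',x_d)$ so that, in a fixed ball about the origin, $\Omega$ coincides with $\{x_d>0\}$. For the model problem the origin is the midpoint of a face. Define

$$\operatorname{rot}w=\partial_1w_d-\partial_dw_1,\qquad W^D(x)=D^{1-d/2}W(x/D).$$

The scaling $W\mapsto W^D$ multiplies the $H^j$ seminorm by $D^{1-j}$.

Let $n\ge1$ be an integer, and suppose that

$$D\le e^{-C_1n},\qquad h/D\le e^{-C_1n},\tag{2.5}$$

where the constant $C_1$ will be taken sufficiently large. No constant depends on $n$ or $D$. Let $z=6e_d$, and take the sets (2.4) with centre $Dz$. Introduce the $(n+1)^{d-1}$ points

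$$z_j=z+\frac{(j,0)}{4n},\qquad j\in\{0,\dots,n\}^{d-1}.$$

Fix a smooth radial function $\eta$ with integral one and support in $|x|\le1/4$. Then $\eta_j=\eta(\cdot-z_j)$ is supported in $|x-z|<3/4$. Set

$$\ell_j(w)=D^{-d/2}\int_\Omega\eta_j(x/D)\operatorname{rot}w\,dx.$$

Let $F_j$ be linear functionals on $V_h$, and let $\mathbf f_j$ be their load vectors, with zero pressure part. We call the $F_j$ *admissible* if each $\mathbf f_j$ is supported in $X$ and

$$|F_j(w_h)|\le C\|\nabla w_h\|,\qquad|F_j(I_hw)-\ell_j(w)|\le C\frac hD\big(\|\nabla w\|+D|w|_2\big)\tag{2.6}$$

for all $w_h\in V_h$ and $w\in(H^2\cap H_0^1)^d$. By (1.1), the choice $F_j=\ell_j$ is admissible.

Take admissible $F_j$ and a combination $F=\sum a_jF_j$, normalized so that $\max|a_j|=a_{j_0}=1$. Its discrete Stokes solution satisfies

$$(\nabla v_h,\nabla w_h)-(p_h,\nabla\cdot w_h)=F(w_h),\qquad(\mu_h,\nabla\cdot v_h)=0\tag{2.7}$$

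for all $w_h\in V_h$ and $\mu_h\in M_h$. In particular $\|\nabla v_h\|\le Cn^{d-1}$. We bound $p_h$ from below with an explicit test function.

Let $\Theta$ be a real Schwartz function on $\mathbb R^{d-1}$ with $\Theta(0)=1$ and Fourier transform supported in the unit ball. Put

$$\Phi(x')=\cos(4\pi x_1)\,\Theta(x')\prod_{l<d}\frac{\sin\pi x_l}{\pi x_l}=\int\hat\Phi(\xi)e^{\mathrm i\xi\cdot x'}d\xi.$$

Then $\Phi(0)=1$, and $\Phi$ vanishes at all other integer points. Its transform $\hat\Phi$ is smooth, with compact support in $|\xi_1|\ge1$. The function

$$H(x)=\int\frac{\mathrm i\,\hat\Phi(\xi)}{4n\xi_1}\exp\Big(4n\big[\mathrm i\xi\cdot(x'-z_{j_0}')-|\xi|(x_d-6)\big]\Big)\,d\xi$$

is real and harmonic, and $-\partial_1H(z_j)=\Phi(j-j_0)$. For $x_d\ge0$ the exponential has modulus at most $e^{Cn}e^{-x_d}$. Integration by parts in $\xi$ therefore gives

$$|\partial^\alpha H(x)|\le e^{Cn}(1+|x|)^{-5}\qquad(x_d\ge0,\ |\alpha|\le3).\tag{2.8}$$

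The field $\Lambda=x_d\nabla H$ vanishes on the wall, and

$$-\Delta\Lambda+\nabla(2\partial_dH)=0,\qquad\operatorname{rot}\Lambda=-\partial_1H.$$

Let $\zeta$ be a fixed smooth cutoff, equal to one near the origin and supported in the ball where $\Omega$ is a half-space. Define

$$\lambda=\zeta\Lambda^D,\qquad\mu=2\zeta D^{-d/2}(\partial_dH)(\cdot/D).$$

Then $\lambda\in(H^2\cap H_0^1)^d$. The residual $-\Delta\lambda+\nabla\mu$ is supported where $\zeta$ is not constant, at a fixed distance from the origin. Thus (2.8) implies

$$\|\nabla\lambda\|+D|\lambda|_2+D|\mu|_1\le e^{Cn},\qquad\|-\Delta\lambda+\nabla\mu\|\le e^{Cn}D.\tag{2.9}$$

Since $\operatorname{rot}\Lambda$ is harmonic, the mean value property gives $\ell_j(\lambda)=\Phi(j-j_0)$. By (2.6) and (2.9),

$$|F(I_h\lambda)-1|\le e^{Cn}h/D.$$

On the other hand, for every $\mu_h\in M_h$,

$$(\nabla v_h,\nabla I_h\lambda)=(\nabla v_h,\nabla(I_h\lambda-\lambda))+(v_h,-\Delta\lambda+\nabla\mu)+(\nabla\cdot v_h,\mu-\mu_h).$$

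By (1.1) and (2.9), this has modulus at most $e^{Cn}(D+h/D)$.

The constants so far do not depend on $C_1$. For $C_1$ large enough, (2.5) and (2.7) therefore give $|(p_h,\nabla\cdot I_h\lambda)|\ge1/2$. As $\|\nabla I_h\lambda\|\le e^{Cn}$, we obtain

$$\Big\|\sum a_j\mathbf f_j\Big\|_*\ge\sqrt\delta\,\|p_h\|\ge e^{-Cn}.\tag{2.10}$$

This is the step that needs both the wall and the pressure term in the cost functional.

Now suppose that there are vectors $\mathbf g_j$ supported in $Y$ with

$$\mathbf f_j+\mathbf g_j\in\operatorname{range}\mathcal K,\qquad\|\mathbf f_j+\mathbf g_j\|_*\le\varepsilon.\tag{2.11}$$

If $\operatorname{sr}(P)<(n+1)^{d-1}$, we can choose the normalized coefficients $a_j$ so that $P\mathbf f$ vanishes on $Y$, where $\mathbf f=\sum a_j\mathbf f_j$. With $\mathbf g=\sum a_j\mathbf g_j$ we then have $\mathbf g^TP\mathbf f=0$. For symmetric positive semidefinite $P$ it follows that

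$$(\mathbf f+\mathbf g)^TP(\mathbf f+\mathbf g)\ge\mathbf f^TP\mathbf f.$$

However, $\|\mathbf f+\mathbf g\|_*\le(n+1)^{d-1}\varepsilon$, while $\|\mathbf f\|_*\ge e^{-Cn}$. Comparing the two Rayleigh quotients by means of (2.3) gives the next lemma.

**LEMMA 2.2.** *Assume (2.5), and let admissible loads $\mathbf f_j$ and vectors $\mathbf g_j$ supported in $Y$ satisfy (2.11). Then every symmetric positive semidefinite $P$ with $\operatorname{sr}(P)<(n+1)^{d-1}$ has $\kappa(P)\ge\varepsilon^{-2}e^{-Cn}$.*

### 2.3. Cancellation on general meshes

Take $F_j=\ell_j$. Let $\Psi$ be a fixed smooth solution of $-\Delta\Psi=\eta$ on $\mathbb R^d$. Let $\chi$ be a fixed smooth cutoff, equal to one for $|x-z|\le3$ and zero for $|x-z|\ge4$. Then $\Psi_j=\chi\Psi(\cdot-z_j)$ satisfies

$$-\Delta\Psi_j=\eta_j+\tilde\eta_j,$$

with $\tilde\eta_j$ supported in $3\le|x-z|\le4$. Define $\tilde\ell_j$ like $\ell_j$, with $\tilde\eta_j$ in place of $\eta_j$. Its load vector $\mathbf g_j$ is supported in $Y$.

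The field $W_j=(\partial_d\Psi_j)e_1-(\partial_1\Psi_j)e_d$ is divergence free and compactly supported. Its derivatives of each order are bounded uniformly in $j$ and $n$. Integration by parts gives

$$(\nabla W_j^D,\nabla w)=\ell_j(w)+\tilde\ell_j(w)\qquad(w\in H_0^1(\Omega)^d).$$

So the exact Stokes solution for the combined load has velocity $W_j^D$ and pressure zero. We have $\|W_j^D\|\le CD$ and $|W_j^D|_{s+1}\le CD^{-s}$. Quasi-optimality and (1.1) now give (2.11) with

$$\varepsilon=C\big(D+(h/D)^s\big).$$

Given $r\ge1$, take $n=\lceil r^{1/(d-1)}\rceil$ and $D=h^{s/(s+1)}$, so that $\varepsilon\le CD$. If $h^{1/(s+1)}\le e^{-C_1n}$, then (2.5) holds and Lemma 2.2 applies. Otherwise $h^{-2s/(s+1)}\le e^{2sC_1n}$, and the bound below follows from $\kappa(P)\ge1$. This establishes our first main result.

**THEOREM 2.3.** *For any discretization as in Section 1, let $P$ be symmetric positive semidefinite with $\operatorname{sr}(P)\le r$, where $r\ge1$. Then*

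$$\kappa(P)\ge h^{-2s/(s+1)}\exp\big(-Cr^{1/(d-1)}\big).$$

### 2.4. Exact cancellation on uniform meshes

The loss in the exponent comes from the discretization error $(h/D)^s$. For the model problem we remove it by constructing a field that is exactly divergence free, and exactly harmonic away from its source, in the discrete sense.

We first work on the infinite mesh with vertices $\mathbb Z^d$. The scalar $\mathbf Q_2$ basis consists of the integer translates of $2^d$ functions $\phi_m$, where $\phi_1$ belongs to the vertex $0$. The $\mathbf Q_1$ basis consists of the translates of a single function $\psi$. For $\theta\in[-\pi,\pi]^d$ and $\mathbf c\in\mathbb C^{2^d}$, put

$$w[\theta,\mathbf c]=\sum_{k\in\mathbb Z^d}\sum_mc_me^{\mathrm ik\cdot\theta}\phi_m(\cdot-k).$$

Define a Hermitian matrix $\hat K(\theta)$ and row vectors $b_l(\theta)$ by

$$(\hat K(\theta)\mathbf c)_m=\int\nabla w[\theta,\mathbf c]\cdot\nabla\phi_m,\qquad b_l(\theta)\mathbf c=\int\psi\,\partial_lw[\theta,\mathbf c].$$

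Their entries are trigonometric polynomials with real Fourier coefficients.

Write $w=w[\theta,\mathbf c]$ and $T=(0,1)^d$. Then $\mathbf c^*\hat K\mathbf c=\int_T|\nabla w|^2$. From $w(\cdot+e_l)=e^{\mathrm i\theta_l}w$ we get $|e^{\mathrm i\theta_l}-1|\,\|w\|_{L^2(T)}\le\|\partial_lw\|_{L^2(T)}$. Hence

$$|\hat K(\theta)^{-1}|\le C|\theta|^{-2}\qquad(\theta\ne0).\tag{2.12}$$

The kernel of $\hat K(0)$ is spanned by $\mathbf 1$, so its adjugate is $\alpha\mathbf 1\mathbf 1^T$ for some $\alpha>0$.

The translates of $\psi$ sum to one, so $\int\psi\,\partial_lw=\int_T\partial_lw=0$ for periodic $w$. This gives $b_l(0)=0$. Since $\sum_{k,m}k\,\phi_m(x-k)-x$ is periodic, it also gives $b_l(\theta)\mathbf 1=\mathrm i\theta_l+O(|\theta|^2)$. With $\mathbf e=(1,0,\dots,0)^T$, the trigonometric polynomial

$$t_l(\theta):=\alpha^{-1}b_l(\theta)\operatorname{adj}\hat K(\theta)\,\mathbf e=\sum_k\tau_l(k)e^{-\mathrm ik\cdot\theta}$$

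therefore equals $\mathrm i\theta_l+O(|\theta|^2)$. Equivalently,

$$\sum_k\tau_l(k)=0,\qquad\sum_k\tau_l(k)\,k=-e_l.\tag{2.13}$$

Define the $\mathbf Q_2$ vector field

$$U=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\big(t_d(\theta)e_1-t_1(\theta)e_d\big)\,w[\theta,\hat K(\theta)^{-1}\mathbf e]\,d\theta.$$

By (2.12) the integrand is $O(|\theta|^{-1})$ uniformly in $x$, so $U$ is bounded. It is real, by the symmetry $\theta\mapsto-\theta$. Moreover

$$(t_db_1-t_1b_d)\hat K^{-1}\mathbf e=\alpha(t_dt_1-t_1t_d)/\det\hat K=0,$$

so $\nabla\cdot U$ is orthogonal to every pressure basis function. Finally, for compactly supported $\mathbf Q_2$ fields $w$,

$$\int\nabla U:\nabla w=R(w):=\sum_k\big(\tau_d(k)w_1(k)-\tau_1(k)w_d(k)\big).$$

This sum is finite, and by (2.13) it equals $\operatorname{rot}w$ whenever $w$ is affine.

We now return to mesh size $h$. For $k\in\mathbb Z^d$ put

$$R_k(w)=h^{-1}R\big(w(h(\cdot+k))\big),\qquad U_k=h^{1-d}U(\cdot/h-k),$$

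so that $\int\nabla U_k:\nabla w_h=R_k(w_h)$. Define

$$F_j=\sum_k\omega_{jk}R_k,\qquad u_j=\sum_k\omega_{jk}U_k,\qquad\omega_{jk}=D^{-d/2}h^d\eta_j(hk/D).$$

We check that these $F_j$ are admissible. Their load vectors are supported in $X$ by (2.5). Let $T_k=h(k+T)$, and let $T_k^*$ be a cube of side $Ch$ containing $T_k$ and the stencil of $R_k$. Exactness on affine fields, scaling and the Bramble–Hilbert lemma give

$$|R_k(w_h)|\le Ch^{-d/2}\|\nabla w_h\|_{L^2(T_k^*)},\qquad\Big|R_k(I_hw)-h^{-d}\!\int_{T_k}\operatorname{rot}w\Big|\le Ch^{1-d/2}|w|_{H^2(T_k^*)}.$$

Only $O((D/h)^d)$ indices $k$ contribute, the cubes $T_k^*$ have bounded overlap, and $\eta_j(\cdot/D)$ varies by at most $Ch/D$ on $T_k$. Summation with the Cauchy–Schwarz inequality yields (2.6).

Next let $w_j=I_h(\chi(\cdot/D)u_j)\in V_h$, with coefficient vector $\mathbf w_j$, and define

$$\mathbf g_j=\mathcal K\begin{bmatrix}\mathbf w_j\\0\end{bmatrix}-\mathbf f_j.$$

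Within distance $3D-Ch$ of $Dz$ we have $w_j=u_j$, so both the velocity and the pressure entries of $\mathbf g_j$ vanish there. They also vanish beyond distance $4D+Ch$. Thus $\mathbf g_j$ is supported in $Y$.

The discrete pressure for $\mathbf f_j+\mathbf g_j$ is exactly zero. Since $|u_j|\le Ch^{1-d}\sum_k|\omega_{jk}|\le Ch^{1-d}D^{d/2}$, we find

$$\|\mathbf f_j+\mathbf g_j\|_*=\|w_j\|\le Ch(D/h)^d.$$

Take $n=\lceil r^{1/(d-1)}\rceil$ and $D=he^{C_1n}$. If $h\le e^{-2C_1n}$, then Lemma 2.2 applies with $\varepsilon=he^{Cn}$. Otherwise $h^{-2}\le e^{4C_1n}$, and $\kappa(P)\ge1$ suffices. We arrive at the sharper bound.

**THEOREM 2.4.** *For the model problem, let $P$ be symmetric positive semidefinite with $\operatorname{sr}(P)\le r$, where $r\ge1$. Then*

$$\kappa(P)\ge h^{-2}\exp\big(-Cr^{1/(d-1)}\big).$$

### 2.5. Preconditioners that attain the bounds

We stay with the model problem. Let $K_0^{-1}$ be one symmetric V-cycle with suitably damped Jacobi smoothing, so that $K_0\asymp K$ [4]. Consider

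$$P=\operatorname{blkdiag}(K_0^{-1},h^{-d}I),$$

which is the usual preconditioner for the *forward* Stokes problem [16]. It has bounded separation rank by Lemma 2.1. By (2.2), the Poincaré inequality and the inverse inequality,

$$c\|\mathbf f\|_*^2\le\mathbf f^TP\mathbf f\le Ch^{-2}\|\mathbf f\|_*^2.$$

Hence $\kappa(P)\le Ch^{-2}$.

To reach a bounded condition number, we start from one Uzawa step with an exact velocity solve:

$$G=\begin{bmatrix}K&0\\B&-h^dI\end{bmatrix}^{-1}=\begin{bmatrix}K^{-1}&0\\h^{-d}BK^{-1}&-h^{-d}I\end{bmatrix},\qquad P_*=h^dG^TG.$$

If $\mathbf f=\mathcal K(\mathbf v,\mathbf p)$ and $p_h$ has mean zero, then $G\mathbf f=(\mathbf v+K^{-1}B^T\mathbf p,\ h^{-d}BK^{-1}B^T\mathbf p)$. The standard facts listed above give

$$h^d|K^{-1}B^T\mathbf p|^2\le C\|p_h\|^2,\qquad h^{-d}|BK^{-1}B^T\mathbf p|^2\asymp\|p_h\|^2.$$

Therefore $\mathbf f^TP_*\mathbf f\asymp\|\mathbf f\|_*^2$, and $\kappa(P_*)\le C$. It remains to compress $P_*$. In doing so we can afford factors $h^{-C}$, which bound the norms of $K^{\pm1}$, $G^{\pm1}$ and $P_*^{\pm1}$.

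Partition the nodes into half-open dyadic cubes of each side $L\ge h$, closing the cubes on the boundary of $\Omega$. Call two cubes $\sigma,\tau$ of equal side *separated* if they do not touch but their parents do. Every pair of nodes either lies in touching mesh cells or lies in exactly one separated pair. This is the standard block structure of a hierarchical matrix.

Nodes in a separated pair are between $L$ and $4\sqrt d\,L$ apart. So either $X$ has bounded size, or $Y\times X$ is covered by a bounded number of separated pairs. In particular,

$$\text{if all separated blocks of }P\text{ have rank at most }r,\text{ where }r\ge1,\text{ then }\operatorname{sr}(P)\le Cr.\tag{2.14}$$

*We claim that, for each integer $k\ge1$, every separated block $(P_*)_{\sigma\tau}$ is within $2^{-k}h^{-C}$ of a matrix of rank at most $Ck^{d-1}$.*

In proving the claim we measure distances in the maximum norm. We may assume $L\ge8h$, since smaller blocks have bounded size. Every node is at distance at least $L/2$ from $\sigma$ or from $\tau$. Split the sum in $G^TG$ accordingly. It is then enough to approximate the block of $G$ with columns in $\sigma$ and rows at distance at least $L/2$ from $\sigma$. By the formula for $G$, it is enough to treat the block of the scalar matrix $K^{-1}$ with columns in $\sigma$ and rows at distance greater than $L/4$.

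Let $\mathbf u=K^{-1}\mathbf f$, with $\mathbf f$ supported in $\sigma$ and $|\mathbf f|\le1$. Let $\Sigma$ be the set of nodes at distance exactly $L/4$ from $\sigma$. These nodes lie on element faces and separate the mesh. The values of $\mathbf u$ beyond $\Sigma$ are therefore the discrete harmonic extension of its values on $\Sigma$, and this extension has norm at most $h^{-C}$. So we need only approximate the map $\mathbf f\mapsto\mathbf u|_\Sigma$. If $L\le C_2kh$, for a large constant $C_2$, then $\Sigma$ has $O(k^{d-1})$ nodes and we are done.

Otherwise, extend $\mathbf u$ to the infinite mesh by odd reflections. It is discretely harmonic away from $\sigma$ and its mirror images, all of which are at distance at least $L/4$ from $\Sigma$. We iterate a Caccioppoli inequality, as is done in [2, 8], but apply it to differences of $\mathbf u$.

Let $\tilde K$ be the stiffness matrix of the infinite mesh, scaled to have entries of order one. Suppose that $\tilde K\mathbf w=0$ on the $t$-neighbourhood $Z_t$ of a bounded set $Z$, where $t\ge4h$. Let $\varphi$ equal one on $Z_h$, vanish outside $Z_{t-h}$, and have Lipschitz constant at most $2/t$. Then

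$$(\varphi\mathbf w)^T\tilde K(\varphi\mathbf w)=-\tfrac12\sum_{i,j}\tilde K_{ij}(\varphi_i-\varphi_j)^2w_iw_j\le C(h/t)^2\,|\mathbf w|_{Z_t}^2.$$

Let $\mathsf d_l$ be the undivided difference across one cell in direction $l$. The left side controls $|\mathsf d_l(\varphi\mathbf w)|^2$, so $|\mathsf d_l\mathbf w|_Z\le C(h/t)|\mathbf w|_{Z_t}$. Differences commute with $\tilde K$. Iterating with $t=L/(16k)$ therefore gives

$$|\mathsf d^\alpha\mathbf u|_\Sigma\le(C_3kh/L)^{|\alpha|}h^{-C}\qquad(|\alpha|\le2k),$$

with $C_3$ independent of $C_2$.

Split $\Sigma$ into a bounded number of $(d-1)$-dimensional rectangular arrays of spacing $h$, each with at most $M=\lfloor L/(2eC_3h)\rfloor$ points per direction. On an array, let $\Pi_l$ truncate Newton's forward series in direction $l$ after $k$ terms. In the maximum norm, the remainder $E_l\mathbf u=(I-\Pi_l)\mathbf u$ is at most

$$\binom Mk\max|\mathsf d_l^k\mathbf u|\le(eM/k)^k(C_3kh/L)^kh^{-C}\le2^{-k}h^{-C}.$$

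For $d=3$, label the two directions of the array 1 and 2, and use $I-\Pi_1\Pi_2=E_1+E_2-E_1E_2$. The last term is bounded in the same way through $\mathsf d_1^k\mathsf d_2^k\mathbf u$. The resulting approximation is linear in $\mathbf f$ and has rank $O(k^{d-1})$. This proves the claim.

Now take $k=\lceil C\log(1/h)\rceil$ with $C$ large. Replace the separated blocks of $P_*$ by their approximations, using transposes for transposed blocks. The resulting symmetric matrix $P$ satisfies $\frac12P_*\le P\le\frac32P_*$. Together with (2.14) and Theorem 2.4, this settles both ends of the trade-off.

**THEOREM 2.5.** *Consider the model problem and symmetric positive definite matrices $P$. There are constants $r_0$ and $\kappa_0$ such that the following hold as $h\to0$.*

1. *For each fixed $r\ge r_0$, the infimum of $\kappa(P)$ subject to $\operatorname{sr}(P)\le r$ has exact order $h^{-2}$.*
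2. *For each fixed $\bar\kappa\ge\kappa_0$, the minimum of $\operatorname{sr}(P)$ subject to $\kappa(P)\le\bar\kappa$ has exact order $\log^{d-1}(1/h)$. The same is true with $\operatorname{sr}(P)$ replaced by the largest rank of a separated block.*

## 3. Consequences for iterative methods

We first apply the bounds to the construction that prompted them.

**EXAMPLE 3.1.** *Take the two-dimensional model problem. Let $\mathcal K_m^{-1}$ denote $m$ inexact Uzawa steps, each using $k$ geometric V-cycles with $\sigma$ local smoothing steps, and $q$ Chebyshev steps for $Q_p$. Let $P=\mathcal K_m^{-T}\mathcal Q\mathcal K_m^{-1}$, as in [14].*

This $P$ is a local multilevel scheme of length $\nu\le Cm(k\sigma+q)$. Lemma 2.1 and Theorem 2.4 give

$$\kappa(P)\ge h^{-2}e^{-C\nu^2}.$$

No fixed choice of $m,k,\sigma,q$ is mesh independent. The bound is unaffected by relaxation parameters, polynomial acceleration, or the use of a coupled Stokes V-cycle with local smoothers.

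This does not conflict with the nearly constant iteration counts reported in [14] for $h\ge2^{-6}$. The factor $e^{-C\nu^2}$ can postpone the growth to much finer meshes. Those experiments also use an algebraic multigrid code, which Lemma 2.1 covers only if its hierarchy and smoother obey the rules of Section 2.1.

A large condition number need not slow a Krylov method, since the spectrum might form a few clusters. We now show that clustering cannot restore mesh independence.

Suppose that $A_0^{-1}$ and $P$ in (2.1) are symmetric positive definite local multilevel schemes of length $\nu$ on a common hierarchy, and that

$$\gamma_0A_0\le A\le\gamma_1A_0.\tag{3.1}$$

Here $\gamma_0,\gamma_1>0$ are fixed, $\gamma_0>1$ in the case of BPCG, and constants may depend on both. Assume that, from a zero initial guess and for every consistent right-hand side, $t$ steps reduce the norm that the method minimizes by a factor $\epsilon$.

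Then a single polynomial $\pi$ of degree at most $t$, with $\pi(0)=1$, satisfies $|\pi(\lambda_i)|\le\epsilon$ at all nonzero eigenvalues $\lambda_i$ of $\mathcal P^{-1}\mathcal A$. This known fact [10] follows from the minimax theorem applied to $\sum_iw_i\pi(\lambda_i)^2$, with $w$ ranging over probability vectors.

Write $\pi(\lambda)=1-\lambda\tilde\pi(\lambda)$, and let $N$ be the $(2,1)$ block of $\mathcal G=\tilde\pi(\mathcal P^{-1}\mathcal A)\mathcal P^{-1}$. Every right-hand side $(\mathbf u,0)$ is consistent. Let $(\mathbf x_*,\mathbf y_*)$ be an exact solution for it, with $\mathbf y_*=S^\dagger\mathcal CA^{-1}\mathbf u$, and let $(\mathbf x,N\mathbf u)=\mathcal G(\mathbf u,0)$. We claim that

$$\|\mathcal C^T(N\mathbf u-\mathbf y_*)\|_{A^{-1}}\le C\epsilon\|\mathbf u\|_{A^{-1}}.\tag{3.2}$$

BPCG minimizes the quadratic form of $\operatorname{blkdiag}(A-A_0,S_0)\mathcal P^{-1}\mathcal A$ in the error $(\mathbf e_1,\mathbf e_2)$. Expanding the product shows that this form equals

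$$\mathbf r^T(A_0^{-1}-A^{-1})\mathbf r+\|\mathcal C^T\mathbf e_2\|_{A^{-1}}^2,\qquad\mathbf r=A\mathbf e_1+\mathcal C^T\mathbf e_2.$$

Both terms are nonnegative, and the initial value is at most $\gamma_1\|\mathbf u\|_{A^{-1}}^2$. This gives (3.2).

For MINRES, a block diagonal change of variables lets us assume $\mathcal P=I$. An eigenvector $(\mathbf a,\mathbf b)$ of $\mathcal A$ with eigenvalue $\lambda>0$ satisfies $\lambda|\mathbf a|^2=\mathbf a^TA\mathbf a+|\mathcal C\mathbf a|^2/\lambda$, so $\lambda\ge\gamma_0$. Also $(\mathcal A^\dagger)_{11}\ge0$, because $\mathbf u^T\mathbf x_*=\mathbf x_*^TA\mathbf x_*$.

Let $\mathcal A=\mathcal A_+-\mathcal A_-$ be the splitting into positive and negative parts. Then

$$\pm\pi(\mathcal A)\mathcal A^\dagger\le\epsilon(\mathcal A_+^\dagger+\mathcal A_-^\dagger)=\epsilon(2\mathcal A_+^\dagger-\mathcal A^\dagger).$$

Taking $(1,1)$ blocks gives $|\mathbf x-\mathbf x_*|\le2\epsilon|\mathbf u|/\gamma_0$. The first block of the residual satisfies

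$$|A(\mathbf x-\mathbf x_*)+\mathcal C^T(N\mathbf u-\mathbf y_*)|\le\epsilon|\mathbf u|,$$

and (3.2) follows again.

Fix $\epsilon$ so that $C\epsilon\le1/2$ in (3.2). Then $E=A^{-1/2}\mathcal C^TNA^{1/2}$ is within $1/2$ of the orthogonal projector $E_*=A^{-1/2}\mathcal C^TS^\dagger\mathcal CA^{-1/2}$. Every $\mathbf f\in\operatorname{range}S$ can be written as $\mathbf f=\mathcal CA^{-1/2}\mathbf w$ with $\mathbf w=E_*\mathbf w$, and then

$$\mathbf f^TS^\dagger\mathbf f=|\mathbf w|^2,\qquad\mathbf f^TNAN^T\mathbf f=|E^T\mathbf w|^2.$$

Hence $\kappa(NAN^T)\le9$.

Both $N$ and $N^T$ can be applied with $O(t)$ multiplications by $A$, $\mathcal C$, $\mathcal C^T$, $A_0^{-1}$ and $P$. So $NAN^T$ is a local multilevel scheme of length $O(t\nu)$. Lemma 2.1 and Theorem 2.3 give $9\ge h^{-1}\exp(-C(t\nu)^{d/(d-1)})$, and our last result follows.

**COROLLARY 3.2.** *For any discretization as in Section 1, consider MINRES or BPCG with the corresponding preconditioner (2.1). Let $A_0^{-1}$ and $S_0^{-1}$ be symmetric positive definite local multilevel schemes of length $\nu$ on a common hierarchy. Assume (3.1), with $\gamma_0>1$ for BPCG. There are $\epsilon,c>0$, independent of $h$ and $\nu$, such that if $t$ steps from a zero initial guess reduce the minimized norm by the factor $\epsilon$ for every consistent right-hand side, then*

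$$t\,\nu\ge c\,\big(\log(1/h)\big)^{(d-1)/d}.$$

## 4. Conclusions

When the pressure is tracked, the Schur complement of the Stokes control problem strongly couples separated regions near a no-slip wall. A preconditioner of bounded separation rank cannot reproduce this coupling. For the model problem, such a preconditioner improves on the ordinary forward Stokes preconditioner by at most a constant factor in condition number, and the rank required for spectral equivalence has exact order $\log^{d-1}(1/h)$. For V-cycles with local components, the growth of the inner work in [14] therefore cannot be removed.

We have not shown that the exponent $2s/(s+1)$ is sharp on general meshes. In two dimensions there is also a gap between the scheme length $\sqrt{\log(1/h)}$ that we prove necessary and the length $\log(1/h)$ that suffices by [14]. W-cycles and sequential Gauss–Seidel sweeps do not have bounded length, so Lemma 2.1 does not exclude them. Finally, the bounds concern rank and scheme length, not total arithmetic cost. They leave room for methods that spend extra work only near the wall, and for methods whose first block is not equivalent to a mass matrix.

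## REFERENCES

[1] M. Bebendorf, M. Bollhöfer, and M. Bratsch, *On the spectral equivalence of hierarchical matrix preconditioners for elliptic problems*, Math. Comp., 85 (2016), pp. 2839–2861.

[2] M. Bebendorf and W. Hackbusch, *Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients*, Numer. Math., 95 (2003), pp. 1–28.

[3] J. R. Blake and A. T. Chwang, *Fundamental singularities of viscous flow. Part I*, J. Engrg. Math., 8 (1974), pp. 23–29.

[4] D. Braess and W. Hackbusch, *A new convergence proof for the multigrid method including the V-cycle*, SIAM J. Numer. Anal., 20 (1983), pp. 967–975.

[5] D. Braess and P. Peisker, *On the numerical solution of the biharmonic equation and the role of squaring matrices for preconditioning*, IMA J. Numer. Anal., 6 (1986), pp. 393–404.

[6] J. H. Bramble and J. E. Pasciak, *A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems*, Math. Comp., 50 (1988), pp. 1–17.

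[7] H. Elman, D. Silvester, and A. Wathen, *Finite Elements and Fast Iterative Solvers*, Oxford University Press, 2005.

[8] M. Faustmann, J. M. Melenk, and D. Praetorius, *$\mathcal H$-matrix approximability of the inverses of FEM matrices*, Numer. Math., 131 (2015), pp. 615–642.

[9] V. Girault and P.-A. Raviart, *Finite Element Methods for Navier–Stokes Equations*, Springer, 1986.

[10] A. Greenbaum and L. Gurvits, *Max-min properties of matrix factor norms*, SIAM J. Sci. Comput., 15 (1994), pp. 348–358.

[11] G. Heidel and A. Wathen, *Preconditioning for boundary control problems in incompressible fluid dynamics*, arXiv:1511.07375.

[12] L. Lazzarino, Y. Nakatsukasa, and U. Zerbinati, *Preconditioned normal equations for solving discretised partial differential equations*, arXiv:2502.17626.

[13] J.-G. Liu, J. Liu, and R. L. Pego, *Stability and convergence of efficient Navier–Stokes solvers via a commutator estimate*, Comm. Pure Appl. Math., 60 (2007), pp. 1443–1487.

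[14] T. Rees and A. J. Wathen, *Preconditioning iterative methods for the optimal control of the Stokes equations*, SIAM J. Sci. Comput., 33 (2011), pp. 2903–2926. Section numbers and experiments are cited from the preprint.

[15] J. Schöberl, *Multigrid methods for a parameter dependent problem in primal variables*, Numer. Math., 84 (1999), pp. 97–119.

[16] D. Silvester and A. Wathen, *Fast iterative solution of stabilised Stokes systems. Part II*, SIAM J. Numer. Anal., 31 (1994), pp. 1352–1367.

[17] S. Takacs, *A robust all-at-once multigrid method for the Stokes control problem*, arXiv:1502.04121.

[18] A. Wathen, *Some comments on preconditioning for normal equations and least squares*, SIAM Rev., 64 (2022), pp. 640–649.

[19] X. Zhang, *Multilevel Schwarz methods for the biharmonic Dirichlet problem*, SIAM J. Sci. Comput., 15 (1994), pp. 621–644.

[20] W. Zulehner, *Nonstandard norms and robust estimates for saddle point problems*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 536–560.
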